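\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HD}{\mathbf{D}}

\begin{document}

\title{Auditing Models in Any Metric Space via Near-Linear-Time Hausdorff and Transport Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several fairness measures treat two groups as clouds of labelled points and report a distance between the clouds. They are evaluated for many models on the same features, and near-linear-time evaluation with a constant error factor has so far needed assumptions on the geometry of the data. We show that no such assumption is needed. Every metric space with $N$ points can be indexed once, in expected time $O(N^2\log N)$, so that the Hausdorff distance between any two subsets is then approximated within a factor $3$ in time $O(N\log^2N)$, and a $(5+\eps)$-approximate optimal transport plan between any two distributions is found in time $N\poly(\log N,1/\eps)$. Spanners, the best previous tool for general metrics, need time $N^{3/2}$ and $N^{4/3}$ for these factors, and give only a factor $O(\log N/\log\log N)$ in near-linear time. We also prove, unconditionally, that $3$ and $5$ are optimal among near-linear-time algorithms that use sorted neighbour lists, distance evaluations, and an arbitrary precomputed summary of near-linear size.
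\end{abstract}

\begin{IEEEkeywords}
Fairness measure, Hausdorff distance, optimal transport, metric space, sparsification, lower bound.
\end{IEEEkeywords}

\section{Introduction}

A classifier that screens applicants or patients should be checked both for disparities between groups and for unequal treatment of similar individuals. Bian and Luo \cite{bian} proposed to examine the two together. They represent each individual by the non-sensitive features and the predicted label, and take the Hausdorff distance between the privileged and the unprivileged group. Comparing it with the same distance under the true labels gives their harmonic fairness via manifolds (HFM). The transport distance, also called the earth mover's or $1$-Wasserstein distance, plays a similar role elsewhere in the fairness literature \cite{dwork,black}.

Direct computation of either distance takes at least quadratic time, and the cost recurs for every candidate model and every pair of subgroups. The ApproxDist algorithm of \cite{bian} runs in near-linear time, but its analysis is for evenly distributed Euclidean data, and its authors ask whether this assumption can be relaxed. The question matters because similarity between individuals is specific to the task \cite{dwork}. It need not be Euclidean or have a small intrinsic dimension.

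The setting of \cite{bian} has a feature that can be exploited: \emph{the models change, but the underlying metric space does not}. We may therefore index the space once and ask for the time needed per model. The standard index is a spanner, a sparse graph that approximates all distances. On $N$ points it gives a factor $2k-1$ in time about $N^{1+1/k}$, so the factor is unbounded when the time is near-linear. We show that this trade-off can be avoided by choosing the pairs to examine after the model is known.

This paper makes three contributions.
\begin{itemize}
\item We give \emph{HubDist}, which deterministically approximates the Hausdorff distance between any two subsets of an indexed metric space within a factor $3$ in time $O(N\log^2N)$ (Theorem~\ref{thm:haus}).
\item We give \emph{HubFlow}, which finds a $(5+\eps)$-approximate transport plan between any two distributions on that space in time $N\poly(\log N,1/\eps)$ (Theorem~\ref{thm:main}). This is our main result. The time does not depend on the dimension, the aspect ratio, or the masses.
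\item We prove that both constants are optimal in the model of sorted and random access with a precomputed summary. A factor below $3$ needs $N^{2-o(1)}$ accesses, and a plan with a factor below $5$ needs $N^{3/2-o(1)}$ (Theorem~\ref{thm:lower}). Both exponents are tight.
\end{itemize}
The Appendix reduces the indexing time to $N^{1+\delta}$ for Euclidean features, at the price of larger constant factors.

\section{Related Work}
We review what is known under geometric assumptions, then what is known for general metrics, and finally the ideas that we borrow.

\paragraph{Distances between sets under geometric assumptions}
ApproxDist \cite{bian} and its extension to several sensitive attributes \cite{bian2} use random projections. The Hausdorff distance has near-linear-time $(1+\eps)$-approximations in fixed Euclidean dimension \cite{netprune} and fixed doubling dimension \cite{chubet}, with exponential dependence on the dimension. In high-dimensional Euclidean space, spanners with about $N^{1+1/c^2}$ edges give a factor $O(c)$ for both of our distances \cite{his}. Andoni et al.\ \cite{apsz} recently built spanners in subquadratic time, and hence approximated transport distances, in every metric that has fast batch nearest neighbour search.

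\paragraph{General metric spaces}
Without preprocessing, every constant-factor approximation of the transport distance needs $\Omega(N^2)$ distance evaluations \cite{badoiu}, although additive approximation can be faster \cite{beretta}. With preprocessing, random trees give a factor $O(\log N)$ \cite{charikar,frt}. Every metric also has a $(2k-1)$-spanner with $O(N^{1+1/k})$ edges \cite{althofer}, which is optimal under the girth conjecture of Erd\H{o}s. Running Dijkstra's algorithm or a transshipment solver \cite{fox} on that spanner gives the best previous bounds known to us for either problem. Table~\ref{tab:compare} compares them with ours.

\begin{table}[t]
\centering
\caption{Approximation on an arbitrary preprocessed metric space. Times are per query, with polylogarithmic factors omitted.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
\textbf{Task} & \textbf{Spanners} & \textbf{This paper}\\
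\midrule
Hausdorff distance, factor $3$ & $N^{3/2}$ & $N$\\
Transport plan, factor $5+\eps$ & $N^{4/3}$ & $N$\\
Factor in near-linear time & $O(\frac{\log N}{\log\log N})$ & $3$ and $5+\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Borrowed ideas}
Small sets of hubs that meet the nearest neighbours of every point come from \cite{acim,tz}. The three-step path in HubDist resembles the $k$-supplier argument of \cite{hs}. Bakshi et al.\ \cite{bakshi} sample points in proportion to a crude solution in order to estimate the Chamfer distance, and sampling with reweighting is the basis of cut sparsification \cite{bk}. Our additional difficulty is that the edges of a good transport flow are unknown, and that a sample of them no longer conserves mass. Our lower bounds use the access model of Fagin et al.\ \cite{fagin}, extended by a precomputed summary as in work on systematic data structures \cite{ckl}. Taking a union bound over all summaries is a standard device for such bounds.

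\section{Methodology}

Throughout, $(V,d)$ is a metric space with $N\geqslant2$ points. Arithmetic operations and distance evaluations take unit time. In a graph on $V$, the edge $e=uv$ has length $d(e)=d(u,v)$. The graph is a \emph{$\kappa$-spanner} if its shortest-path metric is at most $\kappa d$. For nonempty $A,B\subseteq V$, the directed and the ordinary Hausdorff distance are
\begin{align*}
\vec\HD(A,B)&=\max_{a\in A}\min_{b\in B}d(a,b),\\
\HD(A,B)&=\max\{\vec\HD(A,B),\vec\HD(B,A)\}.
\end{align*}

A \emph{demand} is a vector $b\in\mathbb R^V$ with sum zero. A \emph{flow} $\phi$ is a nonnegative function on ordered pairs of distinct points. It \emph{routes} the demand $\partial\phi=\sum_{u,v}\phi(u,v)(\mathbf 1_u-\mathbf 1_v)$. Its cost, and its load at a point $z$, are
\[
\cost(\phi)=\sum_e\phi(e)d(e),\qquad \load_\phi(z)=\sum_{e\ni z}\phi(e)d(e).
\]
Let $\|b\|$ be the least cost of a flow routing $b$, and let $\|b\|_G$ be the least cost when only edges of a connected graph $G$ may be used. Both are norms, and $\|b\|_G\leqslant\kappa\|b\|$ if $G$ is a $\kappa$-spanner. By the triangle inequality, $\|b\|$ is attained by a flow that uses only points in the support of $b$. For distributions $\mu$ and $\nu$, the \emph{transport distance} $\|\mu-\nu\|$ is the least value of $\sum\pi(u,v)d(u,v)$ over their couplings $\pi$, which are called \emph{plans}.

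\subsection{Model fairness assessment on a fixed metric space}
\label{sec:fair}

Consider $n$ individuals with non-sensitive features $\breve x_1,\dots,\breve x_n$ and a label set $\mathcal Y$ of size $n_c$. Let $V=\{\breve x_1,\dots,\breve x_n\}\times\mathcal Y$, with any metric. Then $N\leqslant nn_c$, and $V$ depends on neither the model nor the sensitive attribute.

A classifier $f$ places individual $i$ at the point $(\breve x_i,\hat y_i)$, where $\hat y_i$ is the prediction. Two groups thus give empirical distributions $\mu_0^f,\mu_1^f$ on $V$, and the true labels give $\mu_0^y,\mu_1^y$. If $\HD_f$ and $\HD_y$ are the Hausdorff distances between the respective supports, the HFM of \cite{bian} is $\HD_f/\HD_y-1$.

Supports ignore frequencies. If an accepted and a rejected feature vector both occur in both groups, in very different proportions, then $\HD_f$ can be zero while the demographic parity gap is close to one. We therefore also consider
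\begin{align*}
\mathbf T_f&=\|\mu_0^f-\mu_1^f\|,\\
\mathbf M_f&=\|(\mu_0^f-\mu_1^f)-(\mu_0^y-\mu_1^y)\|.
\end{align*}
Both are interpreted through Kantorovich--Rubinstein duality, which says that $\|b\|$ is the maximum of $\langle\psi,b\rangle$ over $1$-Lipschitz functions $\psi$. The use of this duality in fairness goes back to \cite{dwork}.
\begin{itemize}
\item $\mathbf T_f$ is the largest gap between the group means of a $1$-Lipschitz statistic. For binary labels and the Euclidean metric, the label is such a statistic, so $\mathbf T_f$ bounds the demographic parity gap.
\item A plan of cost $c$ gives individuals counterparts in the other group. At most a fraction $c/r$ of the mass is paired at distance above $r$ in features and outcome.
\item $\mathbf M_f$ is the largest \emph{change} in the signed gap of a $1$-Lipschitz statistic when predictions replace true labels. It measures the disparity that the model itself adds or removes.
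\end{itemize}
Each of these quantities is a Hausdorff distance or a norm $\|b\|$ on the same space $V$.

\subsection{A quick approximation of both distances for general metrics}

Put $J=\lceil\log_2N\rceil$, and call $0,\dots,J-1$ the \emph{levels}. For a constant $\gamma\geqslant1$, an \emph{index of quality $\gamma$} has three parts.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Lists.} Each $v$ has a list of all points, starting with $v$, such that $d(v,x)\leqslant\gamma d(v,y)$ whenever $x$ precedes $y$. It can be read from the front in constant time per entry. Let $P_j(v)$ be its first $\min\{2^j,N\}$ entries.
\item \emph{Hubs.} Each level $j$ has a set $H_j$ of $O(2^{-j}N\log N)$ points, and each $v$ has a hub $h_j(v)\in H_j\cap P_j(v)$. The \emph{cell} of $v$ at level $j$ is $C_j(v)=\{z:h_j(z)=h_j(v)\}$. Cells at different levels are regarded as different.
\item \emph{Backbone.} $G_0$ is a $\kappa$-spanner with $O(N\log N)$ edges, where $\kappa=O(\log N)$.
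\end{enumerate}

Every metric has an index of quality $1$ that can be built in expected time $O(N^2\log N)$. Sort the rows of the distance matrix. Put each point in $H_j$ with probability $\min\{1,3\cdot2^{-j}\ln N\}$, so that a given $P_j(v)$ is missed with probability at most $N^{-3}$, and resample if (2) fails. Take $G_0$ from \cite{bs}. The case $\gamma>1$ is needed only in the Appendix.

For $u\ne v$, let $j(u,v)$ be the level $j$ with $v\in P_{j+1}(u)\setminus P_j(u)$. The hub at this level precedes $v$ in the list of $u$, so
\begin{equation}\label{eq:hub}
d\big(u,h_{j(u,v)}(u)\big)\leqslant\gamma\,d(u,v).
\end{equation}
Moreover, reading $P_{j+1}(z)$ for one point $z$ of every cell at every level takes total time
\begin{equation}\label{eq:budget}
\sum_{j<J}2^{j+1}|H_j|=O(N\log^2N).
\end{equation}
Both algorithms read the lists of only a few representatives of each cell, and the query determines the representatives. HubDist (Algorithm~\ref{alg:dist}) chooses them greedily. HubFlow (Algorithm~\ref{alg:flow}) samples them in proportion to their load under a crude flow.

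\begin{algorithm}[t]
\small
\caption{\texttt{HubDist}$(A,B)$}\label{alg:dist}
\begin{algorithmic}[1]
\REQUIRE An index and nonempty sets $A,B\subseteq V$
\ENSURE An estimate of $\vec\HD(A,B)$
\STATE Set $A'=A\setminus B$, and return $0$ if $A'$ is empty
\STATE Set $\ell=0$ and $q(z)=\infty$ for $z\in A'$; no cell is marked
\LOOP
\STATE Choose $a\in A'$ with the largest $q(a)$
\STATE Read the list of $a$ up to its first point $b\in B$
\STATE Set $j=j(a,b)$ and $\ell=\max\{\ell,d(a,b)\}$
\STATE If $C_j(a)$ is marked, return $(1+2\gamma)\ell$
\STATE Mark $C_j(a)$
\STATE For $z\in A'\cap C_j(a)$, set $q(z)=\min\{q(z),d(z,h_j(z))\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{\texttt{HubFlow}$(b;\eps)$}\label{alg:flow}
\begin{algorithmic}[1]
\REQUIRE An index, a demand $b$, and $\eps\in(0,1]$
\ENSURE A flow routing $b$
\STATE Find a flow $g$ on $G_0$ that routes $b$ at cost at most $2\|b\|_{G_0}$
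\STATE Set $w=\load_g$, and set $L$ by Eq.~\eqref{eq:L}
\STATE Let $G$ consist of $G_0$ and the edges from all points to their hubs
\FOR{every level $j$ and every point $z$ with $w(z)>0$}
\STATE Set $p_{z,j}=\min\big\{1,\;Lw(z)/\sum_{x\in C_j(z)}w(x)\big\}$
\STATE With probability $p_{z,j}$, independently, add to $G$ all edges from $z$ to $P_{j+1}(z)$
\ENDFOR
\RETURN a flow on $G$ that routes $b$ at cost at most $(1+\eps)\|b\|_G$
\end{algorithmic}
\end{algorithm}

HubFlow relies on two published results. The first implements its first and last lines. The second is used only in the analysis.
\begin{itemize}
\item \emph{Transshipment} \cite{fox}. On a connected undirected graph $G$ with $N$ vertices and $M$ edges of arbitrary positive length, a flow routing $b$ at cost at most $(1+\eps)\|b\|_G$ can be found deterministically in time $O(\eps^{-2}M\polylog N)$.
\item \emph{Tree embedding} \cite{frt}. There is a random weighted tree $\mathcal T$, whose vertices include $V$, such that $d\leqslant d_{\mathcal T}$ always and $\E\,d_{\mathcal T}(u,v)\leqslant\eta\,d(u,v)$ for all $u,v\in V$. Here $\eta=O(\log N)$ depends only on $N$.
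\end{itemize}
The sampling parameter is
\begin{equation}\label{eq:L}
L=56\,\eta^2\kappa^3J/\eps^3=O(\eps^{-3}\log^6N).
\end{equation}

\subsection{Algorithmic effectiveness analysis of HubDist}

\begin{theorem}\label{thm:haus}
Given an index of quality $\gamma$, HubDist runs in time $O(N\log^2N)$ and returns a number between $\vec\HD(A,B)$ and $\gamma(1+2\gamma)\vec\HD(A,B)$. In particular, for $\gamma=1$, two calls approximate $\HD(A,B)$ within a factor $3$.
\end{theorem}

\begin{proof}
In each round, $b$ is the first point of $B$ in the list of $a$, so $d(a,b)\leqslant\gamma d(a,B)$. Hence $\ell\leqslant\gamma\vec\HD(A,B)$, which gives the upper bound.

Let $\ell$ have its final value. By Eq.~\eqref{eq:hub}, every round satisfies $d(a,h_j(a))\leqslant\gamma\ell$. The hub of every marked cell is therefore within $(1+\gamma)\ell$ of $B$. In the last round $C_j(a)$ was already marked, so $q(a)\leqslant d(a,h_j(a))\leqslant\gamma\ell$. Since $a$ maximises $q$, every point of $A'$ is within $\gamma\ell$ of the hub of a marked cell. Thus $\vec\HD(A,B)\leqslant(1+2\gamma)\ell$.

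Every round except the last marks a new cell at some level $j$ and reads at most $2^{j+1}$ entries. Eq.~\eqref{eq:budget} bounds the total, and the last round reads at most $N$ entries. There are $O(N\log N)$ rounds, and each $q(z)$ is updated at most once per level. Keeping $q$ in a heap thus takes time $O(N\log^2N)$.
\end{proof}

\subsection{Algorithmic effectiveness analysis of HubFlow}

The idea is to replace each edge $uv$ of a good flow by a trip from the hub of $u$ to the hub of $v$, and to let a sample of the edges carry the traffic between hubs. Two lemmas precede the main result. The first concerns the sampling probabilities. They come from the crude flow $g$, whose load may be concentrated at quite different points from that of an optimal flow. Nevertheless, some nearly optimal flow has its load dominated by that of $g$ at every point.

\begin{lemma}\label{lem:load}
Let $g$ be any flow routing $b$, let $\eps\in(0,1]$, and put $\Lambda=7/\eps$. There is a flow $\phi$ routing $b$ with
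\[
\cost(\phi)\leqslant(1+\eps)\|b\|\quad\text{and}\quad\load_\phi\leqslant\Lambda\load_g.
\]
\end{lemma}

\begin{proof}
Write $w=\load_g$. Minimise $\cost(\phi)$ over flows that route $b$ and satisfy $\load_\phi\leqslant\Lambda w$. This linear program is feasible because $g$ qualifies. By duality there is $\lambda\in\mathbb R^V_{\geqslant0}$ such that its value equals
\begin{equation}\label{eq:dual}
\min_{\partial\phi=b}\big[\cost(\phi)+\langle\lambda,\load_\phi\rangle\big]-\Lambda P,\quad P=\langle\lambda,w\rangle.
\end{equation}
Call $z$ \emph{expensive} if $\lambda(z)>\eps/2$. Split $g=g_1+g_2$, where $g_1$ is the part on pairs with an expensive endpoint. Then
\[
\cost(g_1)\leqslant\sum_{z\text{ expensive}}w(z)\leqslant\frac{2P}{\eps},\qquad\langle\lambda,\load_{g_1}\rangle\leqslant P.
\]
The demand $\partial g_2=b-\partial g_1$ has norm at most $\|b\|+2P/\eps$ and vanishes at all expensive points. Let $\phi_2$ be an optimal flow for it that avoids these points. Then $\langle\lambda,\load_{\phi_2}\rangle\leqslant\eps\cost(\phi_2)$. The flow $g_1+\phi_2$ routes $b$, and for it the bracket in Eq.~\eqref{eq:dual} is at most
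\[
\frac{2P}\eps+P+(1+\eps)\Big(\|b\|+\frac{2P}\eps\Big)\leqslant(1+\eps)\|b\|+\Lambda P.
\]
The value of the program is therefore at most $(1+\eps)\|b\|$.
\end{proof}

The second lemma concerns conservation of mass. Sampling leaves a small surplus or deficit at each hub. Small masses alone do not make the repair cheap, because the diameter of $V$ can be arbitrarily large compared with the edges of the flow. We need the fact that the errors at the two ends of an edge cancel at larger scales.

\begin{lemma}\label{lem:cancel}
Let $\chi_1,\dots,\chi_k$ be flows, let $p_1,\dots,p_k\in(0,1]$, and let $\rho\in\mathbb R^V_{\geqslant0}$. Suppose that
\begin{equation}\label{eq:light}
\cost(\chi_i)/p_i\leqslant\min\{\rho(x),\rho(y)\}
\end{equation}
whenever $p_i<1$ and $\chi_i(x,y)>0$. Let $\xi_i$ be independent Bernoulli variables with means $p_i$, and put $R=\sum_i(\xi_i/p_i-1)\partial\chi_i$. Then
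\[
\E\|R\|\leqslant\eta\Big(\sum_i\cost(\chi_i)\Big)^{1/2}\Big(\sum_x\rho(x)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Terms with $p_i=1$ vanish, so we discard them. For $x\ne y$ put
\[
\beta(x,y)=\min\{\rho(x),\rho(y)\}/d(x,y),
\]
and let $\mathcal M$ be a spanning tree on $V$ of maximum total $\beta$-weight. Rooting $\mathcal M$ and charging each edge to its child endpoint gives
\begin{equation}\label{eq:mst}
\sum_{e\in\mathcal M}\beta(e)d(e)\leqslant\sum_x\rho(x).
\end{equation}

For $Q\subseteq V$, say that a pair \emph{crosses} $Q$ if exactly one of its endpoints lies in $Q$. Define
\[
c_i(Q)=\sum_{e\text{ crosses }Q}\chi_i(e),\qquad
\beta(Q)=\sum_{\substack{e\in\mathcal M\\ e\text{ crosses }Q}}\beta(e),
\]
and $c(Q)=\sum_ic_i(Q)$. A maximum spanning tree contains a heaviest pair across every cut, so $\beta(e)\leqslant\beta(Q)$ for every pair $e$ crossing $Q$. If also $\chi_i(e)>0$, Eq.~\eqref{eq:light} gives $1\leqslant p_i\beta(Q)d(e)/\cost(\chi_i)$. Multiplying by $\chi_i(e)$ and summing over such $e$ yields $c_i(Q)\leqslant p_i\beta(Q)$.

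Write $R(Q)=\sum_{z\in Q}R(z)$. Since $|\partial\chi_i(Q)|\leqslant c_i(Q)$, independence gives
\begin{equation}\label{eq:var}
\E\,R(Q)^2\leqslant\sum_i\frac{c_i(Q)^2}{p_i}\leqslant c(Q)\beta(Q).
\end{equation}

Now fix a tree $\mathcal T$ from the tree embedding. For an edge $t$ of $\mathcal T$, let $\ell_t$ be its length and $Q_t$ the points of $V$ on one side of it. The transport cost of $R$ in $\mathcal T$ is $\sum_t\ell_t|R(Q_t)|$, and this is at least $\|R\|$ because $d\leqslant d_{\mathcal T}$. Eq.~\eqref{eq:var} and the Cauchy--Schwarz inequality give
\[
\E\|R\|\leqslant\Big(\sum_t\ell_tc(Q_t)\Big)^{1/2}\Big(\sum_t\ell_t\beta(Q_t)\Big)^{1/2}.
\]
The two sums equal $\sum_{i,e}\chi_i(e)d_{\mathcal T}(e)$ and $\sum_{e\in\mathcal M}\beta(e)d_{\mathcal T}(e)$. Their expectations over $\mathcal T$ are at most $\eta\sum_i\cost(\chi_i)$ and, by Eq.~\eqref{eq:mst}, $\eta\sum_x\rho(x)$. Averaging over $\mathcal T$ and applying Cauchy--Schwarz again proves the lemma.
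\end{proof}

We can now show that the sampled graph preserves the cost of the one demand for which it was drawn.

\begin{proposition}\label{prop:sparse}
The graph $G$ built by HubFlow has $O(LN\log^2N)$ edges in expectation, and
\[
\E\|b\|_G\leqslant(1+4\gamma)(1+2\eps)\|b\|.
\]
\end{proposition}

\begin{proof}
In each cell the probabilities $p_{z,j}$ sum to at most $L$. The bound on the number of edges follows from Eq.~\eqref{eq:budget}.

Write $w(C)=\sum_{z\in C}w(z)$, and note that $w(V)=2\cost(g)\leqslant4\kappa\|b\|$. Take the flow $\phi$ of Lemma~\ref{lem:load}. It does not depend on the sampling. For each pair $e=(u,v)$ with $\phi(e)>0$, put $i=j(u,v)$, $i'=j(v,u)$, and
\[
x_e=h_i(u),\qquad y_e=h_{i'}(v).
\]
By Eq.~\eqref{eq:hub}, both $d(u,x_e)$ and $d(v,y_e)$ are at most $\gamma d(e)$. Let the \emph{owner} of $e$ be $(u,i)$ if $w(C_i(u))\leqslant w(C_{i'}(v))$, and $(v,i')$ otherwise. Since $\load_\phi\leqslant\Lambda w$, every owner $o$ has $p_o>0$. Let $\xi_o$ indicate that $o$ is sampled. If $\xi_o=1$, then every pair owned by $o$ is an edge of $G$.

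Let $\chi_o$ be the flow that sends $\phi(e)$ directly from $x_e$ to $y_e$ for each $e$ owned by $o$, omitting those with $x_e=y_e$. Define
\begin{align*}
b_1&=\sum_{e=(u,v)}\phi(e)\big[(\mathbf 1_u-\mathbf 1_{x_e})+(\mathbf 1_{y_e}-\mathbf 1_v)\big],\\
b_2&=\sum_o\frac{\xi_o}{p_o}\partial\chi_o,\qquad R=\sum_o\Big(\frac{\xi_o}{p_o}-1\Big)\partial\chi_o.
\end{align*}
Then $b=b_1+b_2-R$. We route the three demands separately.

The edges from points to their hubs belong to $G$, so
\begin{equation}\label{eq:b1}
\|b_1\|_G\leqslant2\gamma\cost(\phi).
\end{equation}
If the owner of $e=(u,v)$ is sampled, then $G$ contains the walk $x_e,u,v,y_e$, whose length is at most $(1+2\gamma)d(e)$. Since $\E[\xi_o/p_o]=1$,
\begin{equation}\label{eq:b2}
\E\|b_2\|_G\leqslant(1+2\gamma)\cost(\phi).
\end{equation}

To bound $R$, apply Lemma~\ref{lem:cancel} with
\[
\rho(x)=\frac{(1+2\gamma)\Lambda}{L}\sum_{j<J}\ \sum_{z:\,h_j(z)=x}w(z).
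\]
We check Eq.~\eqref{eq:light}. Let $o=(z,j)$ have $p_o<1$. All pairs owned by $o$ contain $z$, so
\[
\frac{\cost(\chi_o)}{p_o}\leqslant\frac{(1+2\gamma)\load_\phi(z)}{p_o}\leqslant\frac{(1+2\gamma)\Lambda}{L}\,w(C_j(z)).
\]
For each $e$ owned by $o$, the cell $C_j(z)$ is the lighter of the two cells associated with $e$, whose hubs are $x_e$ and $y_e$. The right side is therefore at most $\min\{\rho(x_e),\rho(y_e)\}$, as required. Furthermore,
\begin{align*}
\textstyle\sum_o\cost(\chi_o)&\leqslant(1+2\gamma)\cdot2\|b\|,\\
\textstyle\sum_x\rho(x)&\leqslant(1+2\gamma)\cdot4\kappa\Lambda J\|b\|/L.
\end{align*}
Routing $R$ on the backbone and using Eq.~\eqref{eq:L}, we obtain
\begin{align}
\E\|R\|_G&\leqslant\kappa\eta(1+2\gamma)\sqrt{8\kappa\Lambda J/L}\;\|b\|\notag\\
&=(1+2\gamma)\eps\|b\|.\label{eq:R}
\end{align}
Adding Eqs.~\eqref{eq:b1}--\eqref{eq:R} and using $\cost(\phi)\leqslant(1+\eps)\|b\|$ completes the proof.
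\end{proof}

\begin{theorem}\label{thm:main}
Every metric space with $N$ points can be indexed in expected time $O(N^2\log N)$ so that the following holds. Given any demand $b$ and any $\eps\in(0,1]$, in expected time $N\poly(\log N,1/\eps)$ one can find a flow that routes $b$ exactly and, with probability at least $1-1/N$, costs at most $(5+\eps)\|b\|$. If $b=\mu-\nu$ for given distributions $\mu,\nu$, a plan of no greater cost can be listed within the same time bound. With an index of quality $\gamma$, the factor is $1+4\gamma+\eps$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:budget}, Proposition~\ref{prop:sparse}, and the transshipment result, HubFlow has the stated expected running time. Its expected cost is at most $(1+4\gamma)(1+2\eps)(1+\eps)\|b\|$. By Markov's inequality, one run exceeds this bound by more than a factor $1+\eps$ with probability at most $1/(1+\eps)$. Keep the cheapest of $O(\eps^{-1}\log N)$ independent runs, and rescale $\eps$ by a constant.

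The conversion to a plan is standard. Suppose that the graph has $M$ edges. Cancel the directed cycles of the flow in time $O(M\log N)$ \cite{st}, and process the vertices in topological order. Each $v$ starts with one parcel of mass $\mu(v)$ and origin $v$. It concatenates this parcel with the incoming sequences of parcels, keeps mass $\nu(v)$, and splits the rest among its outgoing edges according to the flow. There are $O(M)$ splits and concatenations. Each takes time $O(\log N)$ with balanced trees that store subtree masses, and each split creates at most one new parcel. The origins and final positions of the parcels form a plan with $O(M)$ entries. By the triangle inequality, it costs no more than the flow.
\end{proof}

The graph $G$ need not approximate the individual distances of $V$ within a constant factor, which is why the girth bound for spanners does not apply. The logarithmic stretch of the backbone is paid only on the residual $R$, and it affects the running time rather than the approximation factor.

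For the measures of Section~\ref{sec:fair}, one index serves all classifiers and all pairs of subgroups. For a fixed number of labels, each audit takes time near-linear in $n$. It determines $\HD_f$ within a factor $3$, and $\mathbf T_f$ and $\mathbf M_f$ within a factor $5+\eps$. The guarantee for $\mathbf M_f$ is multiplicative even if the disparity due to the model is tiny compared with the disparity already in the data.

\section{Optimality Results}

This section answers two questions.
\textbf{RQ1}. Can the Hausdorff distance be approximated within a factor below $3$ in near-linear time?
\textbf{RQ2}. Can a transport plan be found with a factor below $5$ in near-linear time?
Both answers are negative in a model that contains our algorithms and those based on spanners.

\subsection{Setup}

\paragraph{Access model}
The points are $1,\dots,N$. Each has a list of all points sorted by distance, with ties broken by number. A \emph{scheme} first reads the entire metric and stores an arbitrary summary of $s$ bits. Given the summary and a query, it then makes at most $t$ accesses. A \emph{sorted access} returns the next unread entry of a chosen list, with its distance. A \emph{random access} returns $d(u,v)$ for a chosen pair. Each pair in the support of an output plan counts as a random access. Computation is free, and the two stages share their random bits. For every metric and query, the scheme must succeed with probability at least $2/3$. Success with factor $\alpha$ means returning a number in $[\HD,\alpha\HD]$, or a plan of cost at most $\alpha$ times the optimum.

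Our algorithms are such schemes, after truncating unusually long runs. Their summary consists of the hubs and the backbone, so $s=O(N\log^2N)$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\geqslant1$ and $0<\delta\leqslant1/20$. For infinitely many $N$, every scheme with factor $\alpha$ and $s\leqslant N^{1+\delta}$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<3$, then $t\geqslant N^{2-9\delta}$, both for the Hausdorff distance and for transport plans.
\item If $\alpha<5$, then $t\geqslant N^{3/2-9\delta}$ for transport plans.
\end{enumerate}
\end{theorem}

The exponent in (b) is attained for $3\leqslant\alpha<5$. Choose $2^j=\Theta(\sqrt N)$, and read every $P_j(v)$ and all distances from $H_j$. This takes $O(N^{3/2}\log N)$ accesses. The pairs read form a $3$-spanner, as in \cite{tz}: if $v\notin P_j(u)$, the path $u,h_j(u),v$ has length at most $3d(u,v)$. Table~\ref{tab:exp} summarises the resulting picture.

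\begin{table}[t]
\centering
\caption{Worst-case accesses per query with a near-linear summary, up to a factor $N^{o(1)}$. The superlinear entries are tight.}
\label{tab:exp}
\begin{tabular}{lccc}
\toprule
& $1\leqslant\alpha<3$ & $3\leqslant\alpha<5$ & $\alpha>5$\\
\midrule
Hausdorff distance & $N^2$ & $N$ & $N$\\
Transport plan & $N^2$ & $N^{3/2}$ & $N$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Hard instances}
Let $m$ be a large integer, and choose a prime $r=\Theta(m^{4\delta/(1-4\delta)})$. Put
\begin{gather*}
k=m^2,\qquad n_0=r^2k,\qquad N=6n_0,\\
\theta=(\ln k)^2/k,\qquad D=2r(\ln k)^2.
\end{gather*}
Then $r=\Theta(N^{2\delta})$ and $r=O(m^{1/4})$. In particular,
\begin{equation}\label{eq:params}
D^2\leqslant m,\qquad s\log^2N=o(r^3k).
\end{equation}
Let $\Pi$ be the incidence graph of the $r^2$ points and $r^2$ non-vertical lines of the plane over $\mathbb F_r$. It is $r$-regular, has $r^3$ edges, and has no $4$-cycle. Take a block $A_i$ of $k$ vertices for each point $i$, and a block $B_j$ of $k$ vertices for each line $j$. Their unions $A$ and $B$ have $n_0$ vertices each.

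The pairs in $A_i\times B_j$ with $ij\in\Pi$ are \emph{candidates}. Each candidate becomes a \emph{link} independently with probability $\theta$, and $\Gamma$ denotes the set of links. Call $\Gamma$ \emph{typical} if every vertex has at most $D$ links and, for every $ij\in\Pi$, the links contain a perfect matching between $A_i$ and $B_j$. This holds with probability $1-o(1)$. Indeed, degrees have mean $D/2$, so a Chernoff bound applies. By Hall's theorem, a given matching fails to exist with probability at most $2\sum_{a\geqslant1}(k^2e^{-\theta k/2})^a=k^{-\omega(1)}$.

\paragraph{Finding links with a summary}
We will simulate accesses by tests of the following kind. A \emph{test} is an ordered list of sets of candidates. It either \emph{succeeds} and returns the first set contained in $\Gamma$, or reports that there is none. Let $K$ be the union of the sets returned so far; its members are the \emph{known} links. The \emph{price} of a test is $\sum_W\theta^{|W\setminus K|}$, where $W$ ranges over its sets.

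\begin{lemma}\label{lem:tests}
Consider a deterministic procedure that receives an $s$-bit string and makes finitely many adaptive tests, of total price at most $P$ for every string and every $\Gamma$. If the string is any function of $\Gamma$, the expected number of successful tests is at most $s+2P$.
\end{lemma}

\begin{proof}
First fix a string $z$. Any history of outcomes is the intersection of the event $K\subseteq\Gamma$ with a decreasing event, namely that certain sets are not contained in $\Gamma$. Given $K\subseteq\Gamma$, the other candidates remain independent. Harris's inequality \cite{harris} states that, under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event. Hence a test of price $p$ succeeds with conditional probability at most $p$.

Since $(1+p)e^{-p}\leqslant1$, the quantity $2^{\text{successes}}e^{-\text{price paid}}$ is a supermartingale. The final number $U_z$ of successes thus satisfies $\E\,2^{U_z}\leqslant e^P$. It follows that $\E\,2^{\max_zU_z}\leqslant2^se^P$, and Jensen's inequality gives $\E\max_zU_z\leqslant s+P/\ln2$.
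\end{proof}

We apply the lemma with the random bits of the scheme fixed, and then average over them. When the scheme is given an incorrect summary, we stop it after $t$ accesses per query.

\subsection{The factor 3 cannot be improved}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Add sets $X$ and $Y$ of $2n_0$ vertices each, numbered before $A\cup B$. Join consecutive layers of $A,X,Y,B$ completely, add the links, and take the unweighted shortest-path metric. A pair in $A\times B$ has distance $1$ if it is a link and $3$ otherwise. No other distance depends on $\Gamma$, and neither do the first $2n_0$ entries of any list.

A random access is simulated by at most one test, of a single candidate not already in $K$. If the scheme reads beyond entry $2n_0$ of a list, we reconstruct that list using $N$ random accesses. The total price is at most $4\theta t$ per query.

\emph{Plans.} For each $ij\in\Pi$, query the uniform distributions on $A_i$ and $B_j$. For typical $\Gamma$ their transport distance is $1$. A plan of cost at most $\alpha$ puts mass at least $(3-\alpha)/2$ on links, and at most $1/k$ on any one of them. After a successful query, $\Omega(k)$ links of $A_i\times B_j$ are therefore known. Running all $r^3$ queries and applying Lemma~\ref{lem:tests} gives
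\[
\Omega(r^3k)\leqslant s+8r^3\theta t.
\]
By Eq.~\eqref{eq:params}, $t=\Omega(k/\theta)=\Omega(N^{2-8\delta}/\log^2N)$.

\emph{Hausdorff distance.} We reduce from set disjointness. Deciding whether two subsets of a $u$-element universe intersect, with error at most $1/3$, requires $\Omega(u)$ bits of communication even with public randomness \cite{ks,razborov}. Our universe consists of the $r^3k$ pairs $(a,j)$ with $a\in A_i$ and $ij\in\Pi$. Alice holds a subset $\mathcal A$, Bob holds a subset $\mathcal B$, and $\Gamma$ is drawn from the public randomness.

For every $(a,j)\in\mathcal A$, Alice deletes the links from $a$ to $B_j$. She runs $O(\log N)$ independent copies of the scheme on the resulting metric and sends their summaries. For each $ij\in\Pi$, Bob asks every copy for the Hausdorff distance between
\[
B_j\quad\text{and}\quad B_j\cup\{a\in A_i:(a,j)\in\mathcal B\}.
\]
For typical $\Gamma$, all these distances are at most $1$ if $\mathcal A$ and $\mathcal B$ are disjoint, and one of them equals $3$ otherwise. As $\alpha<3$, the medians of the answers decide disjointness with error $o(1)$.

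Bob simulates the accesses by tests of $\Gamma$, as above. Only when a test succeeds does he ask Alice whether that link was deleted, which takes $O(\log N)$ bits. For fixed $\mathcal A$ and $\mathcal B$, the whole simulation is a procedure as in Lemma~\ref{lem:tests}, with a string of $O(s\log N)$ bits. The expected communication on every input is thus $O((s+r^3\theta t)\log^2N)$. Stopping at ten times this bound adds at most $1/10$ to the error. The bound must therefore be $\Omega(r^3k)$, and Eq.~\eqref{eq:params} gives $t=\Omega(N^{2-8\delta}/\log^4N)$.
\end{proof}

\subsection{The factor 5 cannot be improved}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{The metric.} Use six layers $A,X,Z,Z',Y,B$ of $n_0$ vertices each. Join consecutive layers of $X,Z,Z',Y$ completely. Split every block into $m$ clusters of size $m$. Give each cluster in $A$ its own $m$ vertices of $X$, and join it completely to them. Do the same for $B$ and $Y$. Call this fixed graph $F$, and take the unweighted shortest-path metric of $F\cup\Gamma$. Number $Z\cup Z'$ first, then $X\cup Y$, and then $A\cup B$.

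In $F$, pairs in $A\times B$ have distance $5$. Pairs in $A\times A$, $B\times B$, $A\times Y$, and $X\times B$ have distance at most $4$, and all other pairs have distance at most $3$. The links close the layers into a $6$-cycle, so $F\cup\Gamma$ is bipartite and links reduce distances by even amounts. Consequently, a link can reduce a distance only through a path of one of the following shapes, where lower-case letters indicate layers:
\begin{align*}
\text{length }1:&\quad ab;\\
\text{length }2:&\quad aba',\quad bab',\quad aby,\quad xab;\\
\text{length }3:&\quad axa'b,\quad ab'yb,\quad ab'a'b.
\end{align*}

\emph{Random accesses.} We halt the simulation if some vertex has more than $D$ known links, which never happens for typical $\Gamma$. To find $d(u,v)$, consider in increasing order the lengths $1,2,3$ that are less than the distance in $F$. If a path of the current length and one of the listed shapes joins $u$ and $v$ using only $F\cup K$, return that length. Otherwise make one test, listing the sets of candidates that would complete such a path, and return the length if it succeeds. If no length is returned, answer with the distance in $F$.

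The shapes with one link contribute at most $2m\theta$ to the price of a test. For the shapes with two or three links, give weight $1$ to known links and weight $\theta$ to other candidates. The total weight at each vertex is at most $2D$. Each tested path has an edge outside $K$, in one of at most three positions. The rest of the path consists of a walk from $u$ and a walk from $v$, with at most two edges in total, and these walks determine that edge. Such paths therefore contribute at most $3\theta(2D)^2$. By Eq.~\eqref{eq:params}, a random access has price $O(m\theta)=O(D/m)$.

\emph{Sorted accesses.} For $v\notin A\cup B$, the first $n_0$ entries of the list do not depend on $\Gamma$. For $v\in A$, the list begins with $v$, its $m$ neighbours in $X$, the other endpoints of its links, and all of $Z$. The case $v\in B$ is symmetric. When the scheme reads beyond entry $m$ of such a list, we test separately every candidate at $v$ that is not in $K$. This has price at most $D/2$ and determines the first $n_0$ entries. When the scheme reads beyond entry $n_0$ of any list, we reconstruct the list using $N=6n_0$ random accesses. Altogether, a query has price $O(tD/m)$.

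\emph{Counting known links.} For each $ij\in\Pi$, again query the uniform distributions on $A_i$ and $B_j$. For typical $\Gamma$, a successful plan has cost at most $\alpha$. Since the possible distances are $1$, $3$, and $5$, it puts mass at least $(5-\alpha)/4$ on pairs $(a,b)$ at distance at most $3$. All pairs of the plan are accessed, so each such pair is joined in $F\cup K$ by a path $ab$, $axa'b$, $ab'yb$, or $ab'a'b$.

We claim that $a$ or $b$ is an endpoint of a known link in $A_i\times B_j$. For the first three shapes, this holds because clusters lie within blocks. For the last shape, let $b'\in B_{j'}$ and $a'\in A_{i'}$. Then $ij'$, $i'j'$, $i'j$, and $ij$ are all edges of $\Pi$. As $\Pi$ has no $4$-cycle, $j'=j$ or $i'=i$, which proves the claim.

Each vertex carries mass $1/k$, so at least $(5-\alpha)k/8$ links of $A_i\times B_j$ are known. After all $r^3$ queries, $\E|K|=\Omega(r^3k)$. A successful test adds at most three links to $K$, so Lemma~\ref{lem:tests} gives
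\[
\Omega(r^3k)\leqslant s+O(r^3tD/m).
\]
By Eq.~\eqref{eq:params}, $t=\Omega(km/D)=\Omega(N^{3/2-8\delta}/\log^2N)$.
\end{proof}

\section{Conclusion}

Once a finite metric space has been indexed, Hausdorff distances and transport plans on it can be approximated in near-linear time within factors $3$ and $5+\eps$, whatever its geometry. Both constants are optimal in the access model considered here. Distance-based fairness measures can therefore be evaluated for each new model in near-linear time, with a worst-case guarantee.

The results have limits. Indexing a general metric takes quadratic time, so the saving comes from repeated queries. A factor $3$ does not determine the sign of an HFM value close to zero. We have not optimised the logarithmic factors in HubFlow, and we report no experiments. The lower bounds do not cover arbitrary data structures of quadratic size, and the bound of $5$ concerns producing a plan. It remains open whether the transport cost alone can be estimated within a smaller factor in near-linear time, and whether the $p$-Wasserstein distances with $p>1$ admit any constant factor in that time.

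\appendices
\section{A Smaller Index}

We derive an index of subquadratic size from the approximate ranking technique of Mendel and Naor \cite{mn}. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance. We use the following consequence of \cite[Theorem~1, Lemma~2.2, and Section~5]{ms}. For a connected graph with $M$ edges and shortest-path metric $d'$, and for $k\geqslant1$, one can sample in expected time $M\polylog(N\Delta)$ an ultrametric $\tau\geqslant d'$ and a set $U$ of vertices. Each vertex lies in $U$ with probability at least $N^{-1/k}$, and $\tau(v,\cdot)\leqslant O(k)\,d'(v,\cdot)$ for every $v\in U$. The ultrametric is represented by a rooted tree with leaves $V$ and no node with a single child.

\begin{proposition}\label{prop:small}
Let $\sigma,k\geqslant1$ be constants. From a $\sigma$-spanner of $(V,d)$ with $M$ edges, an index of quality $O(\sigma k)$ and size $N^{1+1/k}\polylog N$ can be built, with high probability, in expected time $MN^{1/k}\polylog(N\Delta)$.
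\end{proposition}

\begin{proof}
Draw $O(N^{1/k}\log N)$ independent ultrametrics for the spanner. With high probability every $v$ lies in the set $U$ of one of them. Assign that ultrametric $\tau$ to $v$, and store its leaves so that each subtree is an interval. To read the list of $v$, walk from $v$ to the root. At each ancestor, list the new leaves on the left and then those on the right, moving away from $v$ in each direction. This takes constant time per entry. If $x$ precedes $y$, then
\[
d(v,x)\leqslant\tau(v,x)\leqslant\tau(v,y)\leqslant O(\sigma k)\,d(v,y).
\]
Sample $H_j$ as before, and let $h_j(v)$ be its first member in the list of $v$. With high probability, $H_j$ has the required size and $h_j(v)\in P_j(v)$ for all $v$ and $j$. This hub is either $v$ itself or the nearest member of $H_j$ on one side of $v$ in the leaf order. All hubs are therefore found in near-linear time per tree by lowest common ancestor queries. Finally, apply \cite{bs} to the given spanner to obtain the backbone.
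\end{proof}

For Euclidean features of dimension $n_x$ and any fixed $\delta>0$, a spanner of constant stretch can be built with high probability in time $N^{1+\delta/2}\poly(n_x,\log\Delta)$ \cite{his,apsz}. Proposition~\ref{prop:small} then gives an index in time $N^{1+\delta}\poly(n_x,\log\Delta)$. With this index, Theorems~\ref{thm:haus} and~\ref{thm:main} give factors that depend only on $\delta$, using $N\polylog N$ operations and distance evaluations per model.

\end{document}
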